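# Removing the Filter from the Combined Query Answering Approaches for $\mathcal{EL}$: Bounds on the Number of Auxiliary Individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

The combined approach of Stefanoni, Motik, and Horrocks materialises a model whose number of auxiliary individuals is bounded independently of the data, and it relies on a filter to discard spurious answers. We ask how many auxiliary individuals a model needs if it is to return no spurious answers to a given conjunctive query, even when it is tailored to that query. Linearly many always suffice. We show that the range below this bound is rich already for $\mathcal{EL}_\bot$ TBoxes and data consisting of $n$ facts over one concept. For a triangle-shaped query, a model with $m$ auxiliary individuals returns at least $n^3/m^4$ answers, of which only $n$ are certain, and removing all spurious answers is equivalent to the Ruzsa–Szemerédi problem. For every rational $\rho\in(0,1]$, some TBox and query need $\Theta(n^\rho)$ auxiliary individuals. Our main result is that the growth rate cannot be predicted: for one fixed TBox with six axioms, no algorithm separates the queries that need $\Theta(\sqrt n)$ auxiliary individuals from those that need $n^{1/2+\varepsilon}$ for some $\varepsilon>0$.

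## Introduction

An ontology in the $\mathcal{EL}$ family of description logics can assert that an object exists without naming it. A system that answers conjunctive queries (CQs) by materialisation must invent *auxiliary individuals* for such objects. It can save on them by reusing one individual as a witness many times, but a query that joins on a shared witness may then return *spurious* answers. Existing techniques handle this conflict in three ways.

The first group comprises the combined approaches, which share witnesses as far as the TBox allows and remove the spurious answers by query rewriting or filtering (Lutz, Toman, and Wolter 2009; Kontchakov et al. 2011). Stefanoni, Motik, and Horrocks (2013), henceforth SMH, obtained such an approach for $\mathcal{ELHO}^r_\bot$, a logic with nominals. Stefanoni and Motik (2015) extended it to transitive and reflexive roles.

The second group shares witnesses in the same way, but treats the result as an upper bound and passes the doubtful tuples to a complete reasoner (Zhou et al. 2015).

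The third group originates in work on finite controllability (Rosati 2011; Bárány, Gottlob, and Otto 2014; Gogacz and Marcinkowski 2012). It shares witnesses so cautiously that queries of a given size cannot notice. No filter is needed, but the number of auxiliary individuals grows with the data.

SMH assess their algorithm by two quantities: how much the materialisation adds, and how many spurious answers reach the filter. They introduce very few auxiliary individuals, but one of their stress queries returns 170 million spurious answers. This raises the question of how far a better materialisation could trade one quantity for the other. We know of no earlier lower bounds for this trade-off.

We give the materialisation a great deal of freedom. It must be a model of the knowledge base, but it may depend on the query and we disregard the cost of finding it. Let $\mu(n)$ be the least number of auxiliary individuals in a model without spurious answers, where the data is $P(1),\dots,P(n)$. For satisfiable $\mathcal{ELHO}^r_\bot$ knowledge bases, $\mu(n)=O(n)$ follows by a standard construction. The following results use $\mathcal{EL}_\bot$ TBoxes, so the lower bounds apply to every richer logic.

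- For a triangle-shaped query, we determine the trade-off up to a factor $m^{o(1)}$, where $m\le\sqrt n$ is the number of auxiliary individuals. For this query $\mu(n)$ is $n^{1/2+o(1)}$ but not $O(\sqrt n)$ (Theorem 1).
- Every rational number in $(0,1]$ is the exponent of $\mu$ for some TBox and query (Theorem 2).
- For a fixed TBox with six axioms, it is undecidable whether a given query has $\mu(n)=O(\sqrt n)$, and whether its exponent is $1/2$. The exponent can exceed $1/2$ by an amount that has no computable positive lower bound in the size of the query (Theorem 3).

Theorem 1 is mostly a translation of the results of Behrend (1946) and Ruzsa and Szemerédi (1978). Vrana and Christandl (2017) studied a generalisation of the underlying combinatorial problem, which corresponds to our queries when each role is used in one join and only witnesses are projected away. Theorem 2 is in the spirit of the rational exponent theorems for forbidden subgraphs (Frankl 1986; Bukh and Conlon 2018).

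The results closest to Theorem 3 are the undecidability theorems for entropy functions (Li 2023; Kühne and Yashfe 2022; Yashfe 2025). From Kühne and Yashfe we take the idea of encoding a word problem through exact and approximate linear representations of a group. Those settings allow one to demand that two values be equal. In ours, no query can force two witnesses to coincide, since splitting an auxiliary individual never creates a spurious answer. We recover such equalities by dependent random choice (Fox and Sudakov 2011). Riis (2026) forces identities by disequality tests at an exact extremal threshold; our argument must also survive the loss of a factor $n^{o(1)}$.

All proofs are given in the appendix.

## Preliminaries

**Description Logic.** We use the standard first-order semantics, without the unique name assumption. A normalised $\mathcal{ELHO}^r_\bot$ TBox consists of axioms of the forms $\{a\}\sqsubseteq A$, $A\sqsubseteq B$, $A\sqsubseteq\{a\}$, $A_1\sqcap A_2\sqsubseteq A$, $\exists R.A_1\sqsubseteq A$, $A_1\sqsubseteq\exists R.A$, $R\sqsubseteq S$, and $\mathsf{range}(R,A)$, where $B$ may be $\bot$. The logic $\mathcal{EL}_\bot$ omits nominals, role inclusions, and ranges. A knowledge base (KB) $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ pairs a TBox with a finite set of facts. An element of a model of $\mathcal K$ is *named* if it interprets an individual occurring in $\mathcal K$, and it is an *auxiliary individual* otherwise. We write $[n]$ for $\{1,\dots,n\}$.

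**Conjunctive Queries.** A CQ $q$ is an existentially quantified conjunction of concept and role atoms. An *answer* to $q$ in a model $M$ is a tuple of individuals of $\mathcal K$ that satisfies $q$ in $M$. It is *certain* if it is an answer in every model, and *spurious* otherwise. Model $M$ is *exact* for $q$ if it has no spurious answers. Unlike SMH, we do not count tuples that contain auxiliary individuals, which only strengthens our lower bounds.

**The Combined Approach.** For a satisfiable KB, SMH compute a model $J$ with at most one auxiliary individual $o_{R,A}$ for each concept $\exists R.A$ on the right of an axiom. We identify the individuals that $J$ makes equal. Given a match $\tau$ of $q$ in $J$, let $\sim$ be the least equivalence on the terms of $q$ closed under the *fork rule*: if $s'\sim t'$, atoms $R(s,s')$ and $R'(t,t')$ occur in $q$, and $\tau(s')$ is auxiliary, then $s\sim t$. Theorem 1 of SMH states that a tuple of individuals is a certain answer exactly if it is produced by a match $\tau$ with two properties:

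1. $s\sim t$ implies $\tau(s)=\tau(t)$.
2. The role atoms of $q$ form no directed cycle on the $\sim$-classes that are mapped to auxiliary individuals.

## Materialisations as Tables

We first record that the filter can always be exchanged for linearly many auxiliary individuals. The construction remembers a bounded part of the history of each element, as is usual in proofs of finite controllability.

**Proposition 1.** *For each $\mathcal{ELHO}^r_\bot$ TBox $\mathcal T$ and each $k\geq1$, there is a constant $C$ with the following property. Every satisfiable KB $\langle\mathcal T,\mathcal A\rangle$ with $n\ge1$ individuals has a model with at most $Cn$ auxiliary individuals that is exact for all CQs with at most $k$ terms.*

In the rest of the paper, we fix the data to be $\mathcal A_n=\{P(1),\dots,P(n)\}$, and we use the TBoxes

$$\mathcal T_d=\{P\sqsubseteq\exists R_c.B\mid c\in[d]\}\ \cup\ \{P\sqcap B\sqsubseteq\bot\}.$$

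The last axiom, which can be normalised using a fresh concept, prevents the individuals of the data from serving as witnesses. Our lower bounds use nothing about a model except that each individual has an auxiliary $R_c$-successor for each $c$. A choice of such successors is a table, and our queries describe configurations of its rows.

**Definition 1.** A *table* with $n$ rows, $d$ columns, and $m$ values is a function $\varphi:[n]\to[m]^d$; we write $\varphi_c(i)$ for the entry in row $i$ and column $c$. A *shape* is a finite connected multigraph whose edges are coloured by columns. A *match* of a shape in $\varphi$ is a mapping $h$ from vertices to rows such that $\varphi_c(h(u))=\varphi_c(h(v))$ for each edge $uv$ of colour $c$. A *pattern* is a shape with at least two marked vertices. Table $\varphi$ *respects* a pattern if every match is constant on the marked vertices.

**Definition 2.** For a pattern $H$, query $q_H$ contains an atom $P(v)$ for each vertex $v$. For each edge $uv$ of colour $c$, it also contains $R_c(u,y)\wedge R_c(v,y)$, where $y$ is a fresh variable. The answer variables are the marked vertices. We write $\mu_H(n)$ for the least number of auxiliary individuals in a model of $\langle\mathcal T_d,\mathcal A_n\rangle$ that is exact for $q_H$.

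Thus, each edge of $H$ is a fork in the sense of SMH.

**Example 1.** Read $P$ as 'course', and read $R_1$, $R_2$, and $R_3$ as 'has lecturer', 'has room', and 'has time slot'. The model of SMH gives all courses the same lecturer, room, and slot, so every tuple of courses answers every $q_H$. If $H$ is a single edge of colour 1, then $q_H$ asks for pairs of courses with a common lecturer, and $\mu_H(n)=n$. If $H$ consists of two parallel edges of colours 1 and 2, then $q_H$ asks for a common lecturer and a common room. The courses can now be arranged in a grid, and $\mu_H(n)=\lceil\sqrt n\,\rceil$. ◆

The following lemma lets us replace models by tables.

**Lemma 1.** *The certain answers to $q_H$ over $\langle\mathcal T_d,\mathcal A_n\rangle$ are the $n$ constant tuples. Each model with $m$ auxiliary individuals gives a table with $m$ values all of whose matches produce answers. Each table with $m$ values gives a model with $m$ auxiliary individuals whose answers are exactly those produced by its matches. Hence, $\mu_H(n)$ is the least number of values in a table with $n$ rows that respects $H$.*

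Patterns can be conjoined, and tables can be multiplied. The latter ensures that $\mu_H$ has a well-defined exponent.

**Lemma 2.**

1. *Given finitely many patterns with two marked vertices each, one can compute a pattern with two marked vertices that a table respects exactly if it respects all of them.*
2. *For all $n\ge1$ and $n_0\ge2$, we have $\mu_H(n)\le\mu_H(n_0)\cdot n^{\log\mu_H(n_0)/\log n_0}$. Consequently, the following limit exists:*

$$\alpha_H:=\lim_{n\to\infty}\frac{\log\mu_H(n)}{\log n}=\inf_{n\ge2}\frac{\log\mu_H(n)}{\log n}.$$

## Trading Auxiliary Individuals for Spurious Answers

Let $\triangle$ be the pattern with three marked vertices $x_1,x_2,x_3$ and with edges $x_1x_2$, $x_2x_3$, and $x_3x_1$ of colours 1, 2, and 3. In the terms of Example 1, query $q_\triangle$ asks for three courses of which the first two share a lecturer, the last two a room, and the last and the first a slot. Choosing witnesses at random among $m$ auxiliary individuals yields about $n^3/m^3$ answers when $m$ is small. The next theorem shows that the optimum is lower by almost a factor of $m$.

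**Theorem 1.** *The following holds for $q_\triangle$ over $\langle\mathcal T_3,\mathcal A_n\rangle$, where $C$ is an absolute constant.*

1. *Every model with $m$ auxiliary individuals has at least $n^3/m^4-n$ spurious answers.*
2. *For each $m\ge3$, some model with $m$ auxiliary individuals has at most $n\lceil n\,e^{C\sqrt{\log m}}/m^2\rceil^2$ answers.*
3. *We have $\mu_\triangle(n)\le m$ exactly if some tripartite graph with parts of size $m$ has at least $n$ triangles and each of its edges lies in exactly one triangle. In particular, $\mu_\triangle(n)=\omega(\sqrt n)$ and $\mu_\triangle(n)\le\sqrt n\,e^{O(\sqrt{\log n})}$.*

Thus, if the number of auxiliary individuals is independent of the data, then a constant fraction of all triples reaches the filter, however the model is chosen. By the third claim, finding the order of growth of $\mu_\triangle$ is the same task as solving the Ruzsa–Szemerédi problem.

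The exponents seen so far are $1$ and $1/2$. Longer chains of forks produce all the other rational ones.

**Theorem 2.** *For all integers $1\le p<d$, there is a pattern $H$ over $d$ columns with two marked vertices such that $n^{p/d}\le\mu_H(n)\le\lceil n^{1/d}\rceil^p$ for all $n$.*

The pattern says that a walk of $p$ steps through the rows is determined by its first row and by $d-p$ values observed along the way. Counting walks gives the lower bound. For the upper bound, rows are strings of length $d$, and the observations are timed so that they reveal every symbol that the walk has changed.

## Undecidability of the Growth Rate

In this section we fix the TBox $\mathcal T_5$, and we call its five columns $1$, $2$, $e$, $a$, and $b$. A table is *keyed* if no two distinct rows agree on both columns of any of the pairs

$$\{1,2\},\quad\{1,e\},\quad\{1,a\},\quad\{1,b\},\quad\{2,e\}.$$

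A keyed table has at most $m^2$ rows. We construct patterns for which this bound can be approached only if a given group element is nontrivial.

A pattern can conclude that two rows are equal, but not that two entries are equal. We first show that conclusions of the second kind become available when $n$ is close to $m^2$.

**Definition 3.** A *dependency* consists of a shape, two of its vertices $u$ and $v$, and a column $c$. A set $S$ of rows *satisfies* it if $\varphi_c(h(u))=\varphi_c(h(v))$ for each match $h$ that uses only rows in $S$.

**Lemma 3.** *Given a finite set $\Delta$ of dependencies, one can compute a pattern $H_\Delta$ with two marked vertices and the following properties.*

1. *Every keyed table whose set of all rows satisfies $\Delta$ respects $H_\Delta$.*
2. *Every table with $n$ rows and $m$ values that respects $H_\Delta$ is keyed, and some set of at least $(n/m^2)^{32}m^2$ of its rows satisfies $\Delta$.*

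We next use dependencies to express equations between words over $\{a,b\}$. We present the definitions first and explain them afterwards.

**Definition 4.** Let $S$ be a set of rows of a keyed table, and let $G_S=\{(\varphi_1(i),\varphi_2(i))\mid i\in S\}$. For $(x,y)\in G_S$ and $g\in\{e,a,b\}$, let $\lambda_g(x,y)$ be the entry in column $g$ of the unique row that produces $(x,y)$. We consider *left pairs* $\ell=(x,x')$ and *right pairs* $r=(y,y')$ of values.

- A pair is *null* if its two components are equal.
- Pairs $\ell$ and $r$ are *adjacent* if $(x,y)$ and $(x',y')$ are both in $G_S$.
- We write $\ell\to_g r$ if they are adjacent and $\lambda_g(x,y)=\lambda_g(x',y')$.
- We write $\ell\doteq\ell'$ if $\ell\to_e r$ and $\ell'\to_e r$ for some $r$.
- For the empty word $\epsilon$, we write $\ell\Rightarrow_\epsilon\ell'$ if $\ell=\ell'$. For a word $u$ and $g\in\{a,b\}$, we write $\ell\Rightarrow_{ug}\ell'$ if $\ell\Rightarrow_u\ell''$, $\ell''\to_g r$, and $\ell'\to_e r$ for some $\ell''$ and $r$.

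**Definition 5.** Let $E$ and $F$ be finite sets of pairs of words over $\{a,b\}$, with $F\neq\emptyset$. Set $\Delta(E,F)$ contains rule $(\mathsf D_{u,v})$ for each $(u,v)\in E\cup\{(\epsilon,\epsilon),(a,a),(b,b)\}$, and it contains rule $(\mathsf N)$.

- $(\mathsf D_{u,v})$: If $\ell\doteq\ell'$, $\ell\Rightarrow_u\ell_1$, $\ell'\Rightarrow_v\ell_2$, $\ell_2\to_e r$, and $\ell_1$ is adjacent to $r$, then $\ell_1\to_e r$.
- $(\mathsf N)$: If for each $(u,v)\in F$ there are $\ell_1$ and $\ell_2$ with $\ell\Rightarrow_u\ell_1$, $\ell\Rightarrow_v\ell_2$, and $\ell_1\doteq\ell_2$, then $\ell$ is null.

We write $H(E,F)$ for the pattern $H_{\Delta(E,F)}$.

Each of these rules is a dependency. To see this, unfold its premise into a conjunction of statements of the forms '$\ell$ is adjacent to $r$' and '$\ell\to_g r$'. Introduce two vertices per statement, standing for the two rows involved, and join them by an edge of colour $g$ if the statement is of the second form. Whenever two statements share a left pair, join their first vertices by an edge of colour 1, and likewise their second vertices. Treat shared right pairs in the same way, using colour 2.

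The resulting graph is connected, because the statements are connected through shared pairs and at least one is of the second form. Its matches in $S$ correspond exactly to the ways of satisfying the premise. The conclusion of $(\mathsf D_{u,v})$ equates column $e$ on the two vertices of '$\ell_1$ is adjacent to $r$'. The conclusion of $(\mathsf N)$ equates column 1 on the two vertices of a statement that mentions $\ell$.

To understand the rules, suppose that $a$ and $b$ are linear maps, written on the right, and that the rows have the form $(x,\ y,\ y-x,\ y-xa,\ y-xb)$. A pair then stands for the difference of its components, and $\Rightarrow_u$ applies the map $u$ to this difference. Rule $(\mathsf D_{u,v})$ says that $u$ and $v$ are the same map. Rule $(\mathsf N)$ says that the equations in $F$ hold together only at zero. This gives small tables.

**Lemma 4.** *Let $a$ and $b$ be linear maps on a finite vector space $U$ over $\mathbb F_2$, and let $U_0$ be a subspace such that*

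1. *$\xi u=\xi v$ for all $\xi\in U_0$ and $(u,v)\in E$, and*
2. *zero is the only $\xi\in U_0$ with $\xi u=\xi v$ for all $(u,v)\in F$.*

*Then $\mu_{H(E,F)}(|U_0|^2)\le|U|$.*

An arbitrary table need not be linear. If it is dense, however, then $G_S$ contains many complete bipartite subgraphs, and any fixed derivation from $E$ can be replayed inside two of them.

**Lemma 5.** *If every pair in $F$ belongs to the congruence on $\{a,b\}^*$ generated by $E$, then there is an $\varepsilon>0$ such that $\mu_{H(E,F)}(n)\ge n^{1/2+\varepsilon}$ for all $n$.*

Two linear maps can simulate any finite number of them. This allows us to encode every group presentation without changing the TBox.

**Lemma 6.** *Given a finite presentation of a group $\Gamma$ and a word $w$ in its generators, one can compute a pattern $H$ over five columns, with two marked vertices, such that the following holds.*

1. *If $w=1$ in $\Gamma$, then $\alpha_H>1/2$.*
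2. *If $w\ne1$ in some finite quotient of $\Gamma$, then $\mu_H(n)=\Theta(\sqrt n)$.*
3. *If $\Gamma$ is solvable and $w\ne1$ in $\Gamma$, then $\alpha_H=1/2$.*

Combining Lemma 6 with known results on word problems gives our main theorem.

**Theorem 3.** *Fix the TBox $\mathcal T_5$, and let $H$ range over the patterns with two marked vertices, so that $q_H$ is a connected CQ with two answer variables.*

1. *No algorithm halts on every $H$, accepts whenever $\mu_H(n)=\Theta(\sqrt n)$, and rejects whenever $\alpha_H>1/2$. In particular, both '$\mu_H(n)=O(\sqrt n)$' and '$\alpha_H=1/2$' are undecidable.*
2. *There is no computable function $f$ into the positive integers such that $\alpha_H>1/2$ implies $\alpha_H\ge1/2+1/f(|q_H|)$.*

## Conclusion

We have studied what it costs to remove the filter from the combined approach by materialising a better model. The required number of auxiliary individuals is at most linear in the data, and within this limit it can have any positive rational exponent. Its order of growth is an open problem of extremal combinatorics for a query with three forks, and it is undecidable for a fixed TBox. The filter of SMH avoids all of this with a polynomial-time test per match.

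Our bounds concern the number of auxiliary individuals. The total number of facts is linear in $n$ in all the models that we construct for a fixed TBox and query. Three questions remain. We do not know whether $\alpha_H$ can be irrational. Theorem 3 leaves open whether $\alpha_H$ can be computed to any prescribed accuracy. Finally, it would be interesting to know whether fewer than five existential axioms suffice for undecidability.

## Appendix: Additional Proofs

### Proof of Proposition 1

Let $J$ be the model of SMH, let $N$ and $O$ be its sets of named and auxiliary elements, and let $L=k+1$. We build a structure $M$ whose elements have the form $z=(u_1\cdots u_L,\,i)$ with $u_j\in N\cup O$ and $i\in\mathbb Z_L$. We call $i$ the counter of $z$, and we write $\mathsf{last}(z)=u_L$.

The domain is the least set with two properties. It contains $\bar c=(c\cdots c,\,0)$ for each $c\in N$. Moreover, if it contains $z$ and $J$ has a role edge from $\mathsf{last}(z)$ to some $o\in O$, then it contains $z\cdot o=(u_2\cdots u_Lo,\,i+1)$.

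Individuals that denote $c$ in $J$ denote $\bar c$ in $M$. Each $z$ belongs to the same concepts as $\mathsf{last}(z)$. The role facts are $R(z,\bar c)$ whenever $R(\mathsf{last}(z),c)\in J$, and $R(z,z\cdot o)$ whenever $R(\mathsf{last}(z),o)\in J$.

Mapping $\mathsf{last}$ is a homomorphism. Each edge leaving $\mathsf{last}(z)$ lifts, with all its roles, to an edge leaving $z$, and $\bar c$ is the only element mapped to $c$. Hence $M$ inherits each axiom and each ABox fact from $J$. A sequence contains at most one element of $N$, repeated at its start, so $M$ has at most $L(n+1)(|O|+1)^L$ elements. Since $|O|\le|\mathcal T|$, this is the required bound.

Now let $\pi$ be a match in $M$ of a CQ with at most $k$ terms that maps the answer variables to named elements, and let $\tau=\mathsf{last}\circ\pi$. Relation $\sim$ arises from the identity by at most $k-1$ applications of the fork rule, each merging two classes. We claim that, after $j$ merges, the images under $\pi$ of related terms agree on the counter and on the last $L-j$ symbols.

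This is clear for $j=0$. Suppose the next merge uses $s'\sim t'$ and atoms $R(s,s')$ and $R'(t,t')$. Then $\tau(s')=\tau(t')=o$ for some $o\in O$, so $\pi(s')=\pi(s)\cdot o$ and $\pi(t')=\pi(t)\cdot o$. Thus $\pi(s)$ and $\pi(t)$ agree on the counter and on the last $L-j-1$ symbols, and the claim follows by transitivity.

In particular, $s\sim t$ implies $\tau(s)=\tau(t)$. Each role atom that enters a class mapped to $O$ increases the counter by one. A shortest cycle on such classes would have length between $1$ and $k$, which is impossible modulo $k+1$. By the theorem of SMH, $\pi$ produces a certain answer. ∎

### Proof of Lemma 1

Given a table, take the individuals $1,\dots,n$ as the instances of $P$ and $m$ further elements as the instances of $B$. Let the only $R_c$-successor of $i$ be the element numbered $\varphi_c(i)$. This is a model, and the matches of $q_H$ in it correspond exactly to the matches of $H$.

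Conversely, given a model, choose for each $i$ and $c$ an $R_c$-successor $\varphi_c(i)$ of $i$ in $B$. It is not in $P$, so it is auxiliary. Each match of $H$ in this table extends to a match of $q_H$.

In particular, the constant tuples are answers in every model. Since $H$ is connected, the table with $\varphi_c(i)=i$ for all $c$ has only constant matches, so no other tuple is certain. ∎

### Proof of Lemma 2

(Claim 1) Take disjoint copies of the patterns, and identify the second marked vertex of each with the first marked vertex of the next. Keep only the two outermost marks. A table that respects every part clearly respects the whole. If a match of one part separates its marked vertices, then we extend it by one constant on the preceding parts and another on the following parts. The result separates the outermost marks.

(Claim 2) Deleting rows preserves the property of respecting $H$, so $\mu_H$ is nondecreasing. If $\varphi$ and $\psi$ respect $H$, then so does the table whose row $(i,j)$ has the entry $(\varphi_c(i),\psi_c(j))$ in column $c$, because each of its matches projects to matches in $\varphi$ and in $\psi$. Therefore $\mu_H(n)\le\mu_H(n_0)^{\lceil\log n/\log n_0\rceil}$, which gives the inequality. It follows that the upper limit of $\log\mu_H(n)/\log n$ is at most the infimum. ∎

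### Proof of Theorem 1

We use two classical results.

- (Behrend 1946) Set $[t]$ has a subset of size at least $t\,e^{-O(\sqrt{\log t})}$ in which $s_2+s_3=2s_1$ implies $s_1=s_2=s_3$.
- (Ruzsa and Szemerédi 1978) A graph on $v$ vertices in which each edge lies in exactly one triangle has $o(v^2)$ edges.

(Claim 1) Consider the table obtained from the model. Let $N_1(i)$ count the rows that agree with row $i$ on columns 1 and 3, and let $N_2(i)$ count those that agree with it on columns 2 and 3. If $j$ is a row of the first kind and $l$ is one of the second, then $(j,i,l)$ is a match. Thus there are at least $\sum_iN_1(i)N_2(i)$ answers.

The sum $\sum_i1/N_1(i)$ counts the distinct entries on columns 1 and 3, so it is at most $m^2$. The harmonic mean of the $N_1(i)$, and hence also their geometric mean, is therefore at least $n/m^2$. The same holds for $N_2$. By the inequality of arithmetic and geometric means, $\sum_iN_1(i)N_2(i)\ge n(n/m^2)^2$. Only $n$ answers are certain.

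(Claim 2) Let $t=\lfloor m/3\rfloor$, and let $S\subseteq[t]$ be Behrend's set. Consider the triples $(x,x+s,x+2s)$ with $x\in[t]$ and $s\in S$. For a suitable $C$, there are $L\ge m^2e^{-C\sqrt{\log m}}$ of them. Assign each triple to at most $\lceil n/L\rceil$ rows.

A match that uses triples with parameters $(x_1,s_1)$, $(x_2,s_2)$, and $(x_3,s_3)$ satisfies

$$x_1=x_2,\qquad x_2+s_2=x_3+s_3,\qquad x_3+2s_3=x_1+2s_1 .$$

These equations give $s_2+s_3=2s_1$, so the three triples coincide. There are thus at most $n\lceil n/L\rceil^2$ matches.

(Claim 3) Suppose that a table respects $\triangle$. Two distinct rows agree on at most one column: if $i$ and $j$ agree on columns 1 and 3, then $(j,i,i)$ is a match, and the other cases are symmetric. Draw on the vertex set $[3]\times[m]$ the triangle $\{(c,\varphi_c(i))\mid c\in[3]\}$ for each row $i$. These $n$ triangles are edge-disjoint. The three edges of any triangle of the graph come from three rows that form a match, and hence from a single row. So each edge lies in exactly one triangle.

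Conversely, take $n$ triangles of such a graph as rows. In a match, the three shared vertices span a triangle that has an edge in common with each of the three rows. The rows therefore coincide.

The Ruzsa–Szemerédi theorem now gives $n=o(\mu_\triangle(n)^2)$. For large $n$ and $m=\lceil\sqrt n\,e^{C\sqrt{\log n}}\rceil\le n$, the model from Claim 2 has only $n$ answers, so it is exact. ∎

### Proof of Theorem 2

Let $s=d-p$, and index the columns by $\mathbb Z_d$. The shape consists of two paths $x_0,\dots,x_p$ and $x'_0,\dots,x'_p$ with $x_0=x_0'$, in which the $j$-th edge has colour $js$. In addition, for each $i\in[s]$, it has a *rung* of colour $(i-1)p$ between $x_{j(i)}$ and $x'_{j(i)}$, where $j(i)=\lceil ip/s\rceil\in[p]$. Marking $x_j$ and $x'_j$ gives a pattern for each $j\in[p]$. Let $H$ be their conjunction according to Lemma 2.

Call a match of one of the paths a *walk*. A table respects $H$ exactly if each walk is determined by its first row and by the $s$ entries that the rungs inspect.

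(Lower bound) Choose the first row uniformly at random. In step $j$, choose the next row uniformly among those that agree with the current row on column $js$. Every row of the resulting walk is uniformly distributed. If $K_j$ is the number of choices in step $j$, then $\mathbb E[1/K_j]\le m/n$, so $\mathbb E[\log K_j]\ge\log(n/m)$ by Jensen's inequality.

The entropy of the walk is thus at least $\log n+p\log(n/m)$, and there are at least $n(n/m)^p$ walks. If the table respects $H$, then there are at most $nm^s$ walks. Hence $n^p\le m^d$.

(Upper bound) Let $Q=\lceil n^{1/d}\rceil$. The rows are all strings over $[Q]$ with positions in $\mathbb Z_d$. Column $c$ contains the substring at positions $c,\dots,c+p-1$, so there are $Q^p$ values. Step $j$ of a walk preserves positions $js,\dots,js+p-1$. It can therefore change only positions $(j-1)s,\dots,js-1$, all taken modulo $d$.

For $0\le t<ps$, let $z_t$ be the symbol at position $t\bmod d$ after step $\lfloor t/s\rfloor+1$. A walk is determined by its first row and by $z_0,\dots,z_{ps-1}$. If $js-d\le t<js$, then $z_t$ is still in place after step $j$, since the intervening steps change only positions $t'\bmod d$ with $t<t'<t+d$.

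For $j=j(i)$ we have $ip\le js<ip+s$, and so $js-d<(i-1)p$. The entry inspected by the $i$-th rung is therefore $z_{(i-1)p}\cdots z_{ip-1}$. Together, the rungs reveal every $z_t$, so the table respects $H$. It has $Q^d\geq n$ rows. ∎

### Proof of Lemma 3

Let $1^*=2$, and let $c^*=1$ for each column $c\ne1$. Each $\{c,c^*\}$ is one of the five key pairs.

For each key pair, take the pattern with two marked vertices joined by two edges of those colours. For each dependency, with vertices $u$ and $v$ and column $c$, extend its shape by two new marked vertices $z$ and $z'$. Add edges $zu$ and $z'v$ of colour $c$ and an edge $zz'$ of colour $c^*$. Let $H_\Delta$ be the conjunction of all these patterns according to Lemma 2.

(Claim 1) In a match of an extended shape, the dependency ensures that the images of $z$ and $z'$ agree on column $c$. They also agree on $c^*$, so they are equal.

(Claim 2) The table is clearly keyed. Let $S$ be any set of $\sigma m^2$ rows, and let $c$ be a column. For each value $t$, let

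$$S_t=\{i\in S\mid \text{some }j\in S\text{ has }\varphi_c(j)=\varphi_c(i)\text{ and }\varphi_{c^*}(j)=t\}.$$

Since $\{c,c^*\}$ is a key pair, $j$ is determined by $i$ and $t$. Thus $\sum_t|S_t|$ is the number of pairs in $S\times S$ that agree on column $c$. By the Cauchy–Schwarz inequality, this number is at least $|S|^2/m$. Some $S_t$ therefore has at least $\sigma^2m^2$ rows.

Start with all rows, and apply this step once for each of the five columns. We obtain a set $S'$ of at least $(n/m^2)^{32}m^2$ rows. For each column $c$ and all $i,i'\in S'$, the table has rows $j$ and $j'$ with

$$\varphi_c(j)=\varphi_c(i),\qquad\varphi_c(j')=\varphi_c(i'),\qquad\varphi_{c^*}(j)=\varphi_{c^*}(j').$$

Now take a match $h$ in $S'$ of the shape of a dependency, and let $i=h(u)$ and $i'=h(v)$. Mapping $z$ to $j$ and $z'$ to $j'$ extends $h$ to the extended shape. The table respects that pattern, so $j=j'$. Hence $\varphi_c(i)=\varphi_c(i')$. ∎

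### Proof of Lemma 4

Take the row $(x,\ y,\ y-x,\ y-xa,\ y-xb)$ for all $x,y\in U_0$. This table is keyed, and its entries lie in $U$. Let $\partial$ denote the difference of the two components of a pair, and let $e$ act as the identity.

For adjacent pairs, we have $\partial\ell\in U_0$, and $\ell\to_g r$ holds exactly if $\partial r=(\partial\ell)g$. Consequently, $\ell\doteq\ell'$ implies $\partial\ell=\partial\ell'$, and $\ell\Rightarrow_u\ell'$ implies $\partial\ell'=(\partial\ell)u$.

The premise of $(\mathsf D_{u,v})$ thus gives $\partial\ell_1=(\partial\ell)u=(\partial\ell')v=\partial\ell_2=\partial r$. As $\ell_1$ and $r$ are adjacent, $\ell_1\to_e r$ follows. The premise of $(\mathsf N)$ gives $(\partial\ell)u=(\partial\ell)v$ for all $(u,v)\in F$, so $\partial\ell=0$. The claim follows from Lemmas 3 and 1. ∎

### Proof of Lemma 5

For each $(u,v)\in F$, fix a derivation of $v$ from $u$. Each step replaces a factor that is one side of a pair in $E$ by the other side. Let $W$ be the set of all prefixes of the words in these derivations, and let $t=|W|$.

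Consider a table with $n$ rows and $m$ values that respects $H(E,F)$. By Lemma 3, some set $S$ of $\sigma m^2$ rows satisfies $\Delta(E,F)$, where $\sigma\ge(n/m^2)^{32}$.

A *box* consists of values $x_u$ and $y_u$ for $u\in W$, not necessarily distinct, such that $(x_u,y_v)\in G_S$ for all $u,v\in W$. Its *signature* lists $\lambda_e(x_u,y_u)$ for each $u\in W$, and $\lambda_g(x_u,y_{ug})$ for each $ug\in W$ with $g\in\{a,b\}$. The signature has $2t-1$ entries. We show that it determines the box, and we then count boxes.

(Signatures determine boxes) Take two boxes $(x_u,y_u)_{u\in W}$ and $(x'_u,y'_u)_{u\in W}$ with the same signature. Let $\ell_u=(x_u,x_u')$ and $r_u=(y_u,y'_u)$. Every $\ell_u$ is adjacent to every $r_v$. Moreover, $\ell_u\to_e r_u$ for $u\in W$, and $\ell_u\to_g r_{ug}$ for $ug\in W$. It follows that $\ell_s\Rightarrow_u\ell_{su}$ whenever $su\in W$.

Write $s\equiv s'$ if $\ell_s\to_e r_{s'}$. This relation is reflexive on $W$, and $s\equiv s'$ implies $\ell_s\doteq\ell_{s'}$. Suppose that $s\equiv s'$. Rule $(\mathsf D_{\epsilon,\epsilon})$, applied to $\ell_{s'}\doteq\ell_s$ and $\ell_s\to_e r_s$, gives $s'\equiv s$. If also $s'\equiv s''$, then the same rule, applied to $\ell_s\doteq\ell_{s'}$ and $\ell_{s'}\to_e r_{s''}$, gives $s\equiv s''$. So $\equiv$ is an equivalence.

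Applying any rule $(\mathsf D_{u,v})$ of $\Delta(E,F)$ with $\ell=\ell_s$, $\ell'=\ell_{s'}$, and $r=r_{s'v}$ shows that

$$s\equiv s'\ \text{ and }\ su,\,s'v\in W\quad\text{imply}\quad su\equiv s'v.\tag{1}$$

Consider a derivation step between $suz$ and $svz$, where $(u,v)\in E$. By (1), we have $su\equiv sv$. Using (1) with $(a,a)$ or $(b,b)$ for each letter of $z$, we obtain $suz\equiv svz$. Thus $u\equiv v$, and so $\ell_u\doteq\ell_v$, for each $(u,v)\in F$. Rule $(\mathsf N)$ now shows that $\ell_\epsilon$ is null.

Nullity spreads through the keys. Pair $r_\epsilon$ is null by the key $\{1,e\}$. If $\ell_u$ is null and $ug\in W$, then $r_{ug}$ is null by the key $\{1,g\}$, and then $\ell_{ug}$ is null by the key $\{2,e\}$. By induction all pairs are null, so the two boxes are equal.

(Counting) By the above, there are at most $m^{2t-1}$ boxes. For $\vec x\in[m]^W$, let $D(\vec x)$ be the number of values $y$ with $(x_u,y)\in G_S$ for all $u\in W$. Let $\deg(y)$ be the number of values $x$ with $(x,y)\in G_S$; its average is $\sigma m$. Using convexity twice, the number of boxes is

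$$\sum_{\vec x}D(\vec x)^t\ \ge\ m^t\Big(m^{-t}\sum_{\vec x}D(\vec x)\Big)^t=m^t\Big(m^{-t}\sum_y\deg(y)^t\Big)^t\ \ge\ \sigma^{t^2}m^{2t}.$$

Hence $(n/m^2)^{32t^2}\le\sigma^{t^2}\le1/m$, that is, $n\le m^{2-1/(32t^2)}$. The lemma holds with $\varepsilon=1/(128t^2)$. ∎

### Proof of Lemma 6

Add formal inverses to the generators and add the relators $gg^{-1}$ and $g^{-1}g$. Let $g_1,\dots,g_\gamma$ be the resulting letters. A word is then trivial in $\Gamma$ exactly if it can be turned into the empty word by inserting and deleting relators.

Let $k=\gamma+2$, and let $\langle i\rangle$ denote the word $a^ib$. For a word $u$ in the generators, obtain $\hat u$ by replacing each $g_i$ with $\langle i\rangle$. Let $H=H(E,F)$, where

$$E=\{(b\hat\rho,\ b)\mid\rho\text{ is a relator}\},$$

$$F=\{(\langle j\rangle\langle i\rangle\hat w,\ \langle j\rangle\langle i\rangle)\mid 0\le j\le k,\ i\in\{0,\gamma+1\}\}.$$

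Each table that respects $H$ is keyed, so $\mu_H(n)\ge\sqrt n$ in all cases.

(Claim 1) Every word $\langle j\rangle\langle i\rangle\hat u$ ends in $b$. Inserting or deleting a relator after a prefix $u$ therefore corresponds to one application of $E$. If $w=1$ in $\Gamma$, then each pair in $F$ is derivable from $E$, and Lemma 5 applies.

(A linear representation) For the other two claims, let $\Gamma'$ be a quotient of $\Gamma$ in which $w\ne1$, and let $X\subseteq\Gamma'$ be finite. Let $X_0$ be the set of all $x\in X$ such that $xu\in X$ for each prefix $u$ of each relator, and assume that $X_0\ne\emptyset$.

Let $Y$ be the vector space over $\mathbb F_2$ with basis $X$. For $i\in[\gamma]$, let $f_i$ be the linear map that sends $x$ to $xg_i$ if this element is in $X$, and to zero otherwise. For a word $u$ in the generators, let $f_u$ be the corresponding composition. Then $f_\rho$ fixes each $x\in X_0$ for each relator $\rho$.

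The map $f_w$ sends each $x\in X$ either to zero or to $xw\ne x$, so it acts on $X$ as a partial injection without fixed points. A vector is fixed by $f_w$ only if its support is a union of cycles of this injection. The cycles are disjoint and have length at least two, so the fixed space has dimension at most $|X|/2$. Let $Z$ be a complement of the fixed space. Since $2\dim Z\ge\dim Y$, there are linear maps $f_0,f_{\gamma+1}:Y\to Z$ whose kernels intersect only in zero. Finally, let $f_k$ be the identity.

Let $U=Y^{k+1}$, let $\iota(y)=(y,0,\dots,0)$, and define

$$(y_0,\dots,y_k)\,a=(0,y_0,\dots,y_{k-1}),\qquad(y_0,\dots,y_k)\,b=\iota\Big(\sum_{i=0}^ky_if_i\Big).$$

Then $\iota(y)\langle i\rangle=\iota(yf_i)$, and so $\iota(y)\hat u=\iota(yf_u)$. Let $U_0$ be the set of all $\xi\in U$ with $\xi b\in\iota(\operatorname{span}X_0)$. Its codimension is at most $|X|-|X_0|$, and $\dim U\ge|X|$. Therefore

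$$\dim U_0\ge\frac{|X_0|}{|X|}\dim U.\tag{2}$$

The first condition of Lemma 4 holds by the choice of $X_0$. For the second, suppose that $\xi=(y_0,\dots,y_k)$ satisfies all equations in $F$. Fix $j$, and write $\xi\langle j\rangle=\iota(y)$. Both $yf_0$ and $yf_{\gamma+1}$ lie in $Z$ and are fixed by $f_w$, so both are zero. Hence $y=0$, which means that

$$\sum_{i=0}^{k-j}y_if_{i+j}=0.$$

Since $f_k$ is the identity, taking $j=k,k-1,\dots,0$ gives $y_0=0,\ y_1=0,\ \dots,\ y_k=0$ in turn. Lemma 4 thus yields $\mu_H(|U_0|^2)\le|U|$.

(Claim 2) If $\Gamma'$ is finite, take $X=\Gamma'$. Then $X_0=X$ and $U_0=U$. Lemma 2 with $n_0=|U|^2$ gives $\mu_H(n)\le|U|\sqrt n$.

(Claim 3) Take $\Gamma'=\Gamma$. Solvable groups are amenable and hence satisfy Følner's condition (Ceccherini-Silberstein and Coornaert 2010, Chapter 4). That is, for each finite $K\subseteq\Gamma$ and each $\eta>0$, there is a finite nonempty $X\subseteq\Gamma$ such that $xK\subseteq X$ for at least $(1-\eta)|X|$ elements $x\in X$. Let $K$ consist of the prefixes of the relators, and let $\eta<1$. By Lemma 2 and (2),

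$$\alpha_H\le\frac{\dim U}{2\dim U_0}\le\frac1{2(1-\eta)}.$$

As $\eta$ can be arbitrarily small, $\alpha_H=1/2$. ∎

### Proof of Theorem 3

We use two results from group theory. A group is *residually finite* if each nontrivial element remains nontrivial in some finite quotient.

- (Kharlampovich, Myasnikov, and Sapir 2017) For each computable function $T$, there is a finitely presented residually finite group whose word problem cannot be solved in time $O(T)$.
- (Kharlampovich 1981) There is a finitely presented solvable group whose word problem is undecidable.

(Claim 1) Suppose that such an algorithm exists, and compose it with the construction of Lemma 6. The composition halts on every presentation and word. Its maximal running time $T_0(N)$ on inputs of at most $N$ bits is therefore computable.

Fix any finitely presented residually finite group. By Claims 1 and 2 of Lemma 6, the composition accepts exactly the nontrivial words of this group. For large $N$, the presentation together with a word of length $N$ takes at most $N^2$ bits. So the word problem of every such group can be solved in time $O(N^2+T_0(N^2))$, which contradicts the first result.

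A decision procedure for either '$\mu_H(n)=O(\sqrt n)$' or '$\alpha_H=1/2$' would be an algorithm of the kind just excluded.

(Claim 2) Suppose that $f$ exists, and let $\Gamma$ be the group from the second result. Given a word $w$, let $H$ be the pattern from Lemma 6. If $w\ne1$, then $\alpha_H=1/2$. If $w=1$, then $\alpha_H\ge1/2+1/f(|q_H|)$. By Lemma 2, we thus have $w\ne1$ exactly if some $n\ge2$ satisfies

$$\mu_H(n)<n^{1/2+1/f(|q_H|)}.$$

For each $n$, this inequality is decidable, since Lemma 1 lets us compute $\mu_H(n)$ by trying all tables with at most $n$ values. The nontrivial words of $\Gamma$ are therefore recursively enumerable. So are the trivial ones, because $\Gamma$ is finitely presented. The word problem of $\Gamma$ is then decidable, which is a contradiction. ∎
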